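# Minimax Excess Risk for Nonparametric Instrumental Variable Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric instrumental variable quantile regression (IVQR) when the structural function is Hölder smooth and the conditional density is a Hölder factor times a polynomial envelope. We construct a two-stage estimator that first learns which candidate functions the instrument can distinguish, and then minimizes a cross-product moment criterion. Measured in the total sample size, its excess-risk exponent is more than twice the one proved by Feng et al. (2026), for all parameter values and under weaker assumptions. We also prove a lower bound for all estimators with values in a Hölder ball. The bounds agree up to logarithms when the smoothness of the density is at least a quarter of the instrument dimension. When the law of the instrument is known, they agree for all parameter values. The minimax exponent is explicit, and it no longer depends on the tail index once that index passes a finite threshold.

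## 1 Introduction

Quantile regression does not recover structural effects when the covariates are related to unobserved determinants of the outcome. IVQR (Chernozhukov and Hansen, 2005) addresses this through the model
$$y=f_0(x)+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid z)=\tau,\tag{1}$$
with covariate $x\in\mathbb R^d$, instrument $z\in\mathbb R^p$ and level $\tau\in(0,1)$. Put $\mathcal Tf(z)=\mathbb P(y\le f(x)\mid z)$. The excess risk of a candidate $f$ is
$$\mathcal L(f)=\mathbb E_z|\mathcal Tf(z)-\mathcal Tf_0(z)|^2=\mathbb E_z|\mathcal Tf(z)-\tau|^2 .$$

Nonparametric estimators for (1) include those of Horowitz and Lee (2007) and Chen and Pouzo (2012), and the adversarial method of Dikkala et al. (2020). With generic $s$-smooth functions of $z$ as instruments, minimum-distance and adversarial bounds on $\mathcal L$ contain the regression error $n^{-2s/(2s+p)}$. For mean IV regression, optimal rates under link conditions are given by Chen and Reiss (2011) and, with a generative first stage and auxiliary samples, by Kang et al. (2026). Ai et al. (2027) obtain minimax separation rates for *testing* in IVQR in the distance $\mathcal L^{1/2}$. Their rates contain the classical testing term and a term caused by the discontinuous indicator. Both have analogues in our estimation problem.

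The closest work is Feng et al. (2026). They assume a $\beta$-smooth $f_0$ and an $s$-smooth conditional density with tail index $\alpha>d+3$; in their notation $\beta=\beta_q$ and $s=\beta_f$. They train a conditional diffusion model on $n_1$ observations and a network on $n_2$ others. Their Theorem 3.1 gives excess risk $\widetilde{\mathcal O}(n_2^{-\gamma_{\rm ex}})$ provided $n_1\gtrsim n_2^{\gamma_{\rm ex}/\gamma}$, where
$$\gamma_{\rm ex}=\frac{2\beta\psi}{d+2\beta\psi},\quad \psi=\frac{\alpha-d-1}{\alpha-d-1+2\beta},\quad \gamma=\frac{s}{2s+(p+d+1)\Phi},\quad \Phi=1+\frac{3s+2}{\alpha-d-3}.\tag{2}$$
In the total sample size $n=n_1+n_2$, this guarantee is at best $n^{-\gamma}$.

In this work we identify the optimal rate in this model. Attaining it does not require estimating the conditional law.

### 1.1 Contributions

- We construct an estimator with excess risk $\widetilde{\mathcal O}(n^{-2/(2+\nu)}+n^{-2s/p})$, where $\nu$ is given in (6). The exponent always exceeds $2\gamma$. We need only $\alpha>d+1$, and no lower bound on any density.
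- We prove that $n^{-2/(2+\nu)}$ is a lower bound, up to logarithms, for estimators with values in a Hölder ball. It is the minimax rate when $s\ge p/4$, and for every $s$ when the law of $z$ is known.

### 1.2 Notations

The ball $\mathcal H^t(\mathbb R^k,B)$ consists of the functions whose derivatives of order less than $t$ are bounded by $B$, those of order $\lceil t\rceil-1$ being $(t-\lceil t\rceil+1)$-Hölder with constant $B$. Constants $c,C$ depend only on the model parameters, and $n$ is large. We write $a\lesssim b$ for $a\le Cb$. We write $a\lessapprox b$ or $a=\widetilde{\mathcal O}(b)$ for $a\le Cb\log^Cn$.

An $h$-cube is a half-open cell of the grid of mesh $h$. Unless stated otherwise, polynomials have degree less than $s$, and $d_s$ is the dimension of the space of such polynomials in $z$. Covering numbers are denoted by $\mathcal N$. Finally,
$$w=(x,y),\quad \kappa=\alpha-d,\quad \mathcal F=\mathcal H^\beta(\mathbb R^d,B),\quad \mathcal Mu(z)=\mathbb E[u(w)\mid z],\quad m_f=\mathcal Tf-\tau .$$

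### 1.3 Paper Organization

Section 2 defines the estimator. Section 3 states the results and the lemmas behind them, and Section 4 concludes. Complete proofs are in the Supplementary Material that follows.

## 2 Method

We observe i.i.d. pairs $(w_i,z_i)$, $i\le n$. The class of indicators $\mathbf I(y\le f(x))$ is large, but its image under the unknown operator $\mathcal M$ is small. We therefore learn a cover of the image, one scale at a time, and then select from it.

Fix an accuracy $\epsilon\in[n^{-1/2},1]$. Let $\mathbb D$ be the set of $h\in\{1,\frac12,\frac14,\dots\}$ with $h^s\ge\epsilon$. Put $L=\lceil2B\log n\rceil$ and $\mathcal Z=[-L,L)^p$.

**Decomposition in $w$.** Let $\mathcal S_1=[-1,1)^d$, and let $\mathcal S_R=[-R,R)^d\setminus[-R/2,R/2)^d$ for dyadic $2\le R\le n$. Put
$$I_R(f)=\mathbf I(x\in\mathcal S_R)\{\mathbf I(y\le f(x))-\mathbf I(y\le0)\}.$$
Let $S_h$ be the orthogonal projection of $L^2(\mathbb R^{d+1})$ onto the functions that are polynomial on each $h$-cube. Put $D_1=S_1$ and $D_h=S_h-S_{2h}$ for $h<1$.

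For $b\in\mathbb D$, fix a map $f\mapsto f_{R,b}$ from $\mathcal F$ to $\mathcal F$, with the smallest possible range, such that
$$\sup_{\mathcal S_R}|f-f_{R,b}|\le b^\beta,\qquad \|S_b\{I_R(f)-I_R(f_{R,b})\}\|_\infty\le 1/n.\tag{3}$$
Set $f_{R,2}=0$. For $\lambda=(R,b,h_w)$ with $h_w\le b$ in $\mathbb D$, define
$$u_\lambda(f)=D_{h_w}\{I_R(f_{R,b})-I_R(f_{R,2b})\},\qquad \mathcal U_\lambda=\{u_\lambda(f):f\in\mathcal F\}.$$
There are $\mathcal O(\log^3n)$ indices $\lambda$. Also put $u_\circ=\mathbf I(y\le0)-\tau$.

**Decomposition in $z$.** Let $Q$ be a measure on $\mathcal Z$ of mass at most one. Let $\Pi_h$ be the $L^2(Q)$ projection onto the functions that are polynomial on each $h$-cube. Put $\Delta_1=\Pi_1$ and $\Delta_h=\Pi_h-\Pi_{2h}$. The range of $\Delta_h$ is a sum of $\widetilde{\mathcal O}(h^{-p})$ subspaces, called *blocks*, with disjoint supports and dimensions at most $2^pd_s$.

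For $0<h\le b\le1\le R$, define
$$J=(R/b)^d,\qquad K=h^{-p},\qquad A=R^{-\kappa}b^\beta h^s,\qquad \sigma^2=\frac{R^{-\kappa}b^{2\beta}}{h\vee b^\beta}.\tag{4}$$
These are an entropy, a number of instruments, a signal size and a noise variance. Given $h_z\in\mathbb D$, let $J_\lambda,K_\lambda,A_\lambda,\sigma_\lambda$ be their values at $(h_w\wedge h_z,b,R)$. Call $\lambda$ *active* if $A_\lambda\ge\epsilon$, and then put
$$r_\lambda=J_\lambda\wedge K_\lambda\wedge(A_\lambda/\epsilon)^2 .$$

Section 2.1 divides almost all sample indices into $\mathcal O(\log n)$ classes $\mathcal A$. For each class it builds four independent, nearly unbiased *replicates* $Y^1[u],\dots,Y^4[u]$ of the vector $(\mathcal Mu(z_i))_{i\in\mathcal A}$. We give $\mathbb R^{\mathcal A}$ the inner product $\langle\phi,\phi'\rangle=n^{-1}\sum_{i\in\mathcal A}\phi_i\phi_i'$, which corresponds to $Q=n^{-1}\sum_{i\in\mathcal A}\delta_{z_i}$. Both stages are run for each pair $(\mathcal A,h_z)$, with $\Delta=\Delta_{h_z}$ acting on $\mathbb R^{\mathcal A}$.

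**Stage I: Learning a cover.** For each active $\lambda$ and each unordered pair $u,u'\in\mathcal U_\lambda$, apply the test of Lemma 3.4 to $Y^1[u-u']$ and $Y^2[u-u']$. Use the variance bound $C\sigma_\lambda^2$, $t=\lceil2\log(n|\mathcal U_\lambda|)\rceil$ and $\eta=\epsilon\log^Cn$, with $C$ large.

Let $\widehat{\mathcal U}_\lambda$ be a maximal subset all of whose pairs are rejected. Let $\pi_\lambda:\mathcal U_\lambda\to\widehat{\mathcal U}_\lambda$ fix this subset and send every other element to a partner with which it was accepted. Define the surrogate
$$\widetilde u_f=u_\circ+\sum_{\lambda\text{ active}}\pi_\lambda u_\lambda(f).$$

**Stage II: Minimizing a cross-product criterion.** Put
$$\widehat{\mathcal L}_{\mathcal A,h_z}(f)=\langle\Delta Y^3[\widetilde u_f],\Delta Y^4[\widetilde u_f]\rangle,\qquad \widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{\mathcal A,h_z}\widehat{\mathcal L}_{\mathcal A,h_z}(f).\tag{5}$$
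The criterion depends on $f$ only through the tuple $(f_{R,b})_{R,b}$. The minimization is thus over a fixed finite set of representatives.

> **Algorithm 1.** If some $z_i\notin\mathcal Z$, return $0$. Otherwise build the replicates. **(I)** Compute the maps $\pi_\lambda$ from $Y^1,Y^2$. **(II)** Compute $\widehat f$ from $Y^3,Y^4$ by (5), and return it.

Selecting from an empirical cover on fresh data is an established idea; see Rakhlin et al. (2017). Cross products remove the variance bias of a quadratic criterion, as in Angrist et al. (1999) and Breunig and Chen (2024).

### 2.1 Replicates

Any family of at least $d_s$ vectors in $\mathbb R^{d_s}$ contains $d_s$ vectors that represent all the others with coefficients in $[-1,1]$. To see this, take a basis of the span with maximal volume, apply Cramer's rule, and add vectors if needed. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). We apply it to the vectors of monomials at the points $z_i$.

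Let $h_0\in(n^{-1/p}/2,n^{-1/p}]$ be dyadic, and initially call every index *unserved*. For $h=h_0,2h_0,\dots,1$, do the following in each $h$-cube with more than $4d_s$ unserved points.

1. Peel the unserved points into successive layers of size $d_s$, each a spanner of the points that remain. The last layer may be smaller.
2. Group consecutive layers into batches of four.
3. Serve every point $i$ outside the first batch. Its donor sets $S_{i,1},\dots,S_{i,4}$ are the four layers of the preceding batch.

By construction there are weights $|c_{ij}|\le1$ such that $P(z_i)=\sum_{j\in S_{i,e}}c_{ij}P(z_j)$ for every polynomial $P$ and each $e$. Set
$$Y^e[u]_i=\sum_{j\in S_{i,e}}c_{ij}\,u(w_j).$$
A class $\mathcal A$ consists of the indices served at the same level that occupy the same position in their batches.

## 3 Theory

**Assumption 3.1.** $f_0\in\mathcal F$, with $\beta\ge1$.

**Assumption 3.2.** The conditional density of $w$ given $z$ is $q(w\mid z)=(1+\|w\|^2)^{-\alpha/2}g(w,z)$, where $g\in\mathcal H^s(\mathbb R^{d+1+p},B)$, $s>0$ and $\alpha>d+1$.

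**Assumption 3.3.** $\mathbb E\exp(\|z\|/B)\le2$.

Let $\mathcal P$ be the set of laws satisfying (1) and these assumptions.

**Remark 3.1.** The assumptions of Feng et al. (2026) imply ours for a suitable $B$. We drop their lower bound on $g$, their smoothness assumption on a smoothed population minimizer, and the existence of a density for $z$. The condition $\alpha>d+1$ is just integrability of the envelope.

**Remark 3.2 (Why estimators must be restricted).** Let $f(x)=k$ when the fractional part of $kx_1$ is less than $\tau$, and $f(x)=-k$ otherwise. Over one period in $x_1$, $q$ varies by $\mathcal O(k^{-(s\wedge1)})$ times the envelope. Hence $\|m_f\|_\infty\lesssim k^{-(s\wedge1)}+k^{d+1-\alpha}$, uniformly over $\mathcal P$. Large oscillating functions therefore have arbitrarily small excess risk without using any data. For this reason we pose the minimax problem for estimators that are as smooth as $f_0$.

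The exponent is built from the following table.

| $i$ | curve $(h,b,R)$, $0<t<1$ | $a_i$ | $j_i$ | $k_i$ | $v_i$ |
|---|---|---|---|---|---|
| 0 | $(t,1,1)$ | $s$ | $0$ | $p$ | $0$ |
| 1 | $(t,t^{1/\beta},1)$ | $s+1$ | $d/\beta$ | $p$ | $1$ |
| 2 | $(t,t,1)$ | $s+\beta$ | $d$ | $p$ | $2\beta-1$ |
| 3 | $(1,1,1/t)$ | $\kappa$ | $d$ | $0$ | $\kappa$ |

On curve $i$, we have $(A,J,K,\sigma^2)=(t^{a_i},t^{-j_i},t^{-k_i},t^{v_i})$. Define
$$\zeta=\frac sp+\frac{\beta\wedge\kappa}{d\vee p}+\{(s+\beta)\wedge\kappa\}\Big(\frac1d-\frac1p\Big)_+,$$
$$\nu=\max\Big\{\frac2{1+2\zeta},\ \ \max_i\frac{j_i+(j_i\vee k_i)-2v_i}{2a_i},\ \ \max_i\frac{(j_i\wedge k_i)+k_i-v_i}{2a_i+(j_i\wedge k_i)}\Big\}.\tag{6}$$
Row 0 shows that $\nu\ge p/(2s)$.

**Theorem 3.1.**

*(a) Algorithm 1 with $\epsilon^2=n^{-2/(2+\nu)}\vee n^{-2s/p}$ satisfies*
$$\sup_{\mathcal P}\mathbb E\,\mathcal L(\widehat f)=\widetilde{\mathcal O}\big(n^{-2/(2+\nu)}+n^{-2s/p}\big).$$

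*(b) If the law of $z$ is known, an estimator with values in $\mathcal F$ attains $\widetilde{\mathcal O}(n^{-2/(2+\nu)})$, uniformly over $\mathcal P$.*

*(c) Let $B\ge B_0(d,p,\alpha,s,\tau)$ and fix $B'\ge B$. Every estimator $\widehat f$ with values in $\mathcal H^\beta(\mathbb R^d,B')$ satisfies*
$$\sup_{\mathcal P}\mathbb E\,\mathcal L(\widehat f)\gtrapprox n^{-2/(2+\nu)}.$$
*This holds even if $z$ is known to be uniform on $[-1,1]^p$ and $g$ is bounded below by a small positive constant.*

*Consequently, $n^{-2/(2+\nu)}$ is the minimax rate up to logarithms if the law of $z$ is known or if $p/s\le2+\nu$. The latter holds whenever $s\ge p/4$.*

**Corollary 3.1.** *If $\alpha>d+3$, the exponent in (a) is strictly larger than $2\gamma$.*

*Proof.* We need $\nu\vee(p/s-2)<(p+d+1)\Phi/s$. The first term of (6) is at most $p/s$. The terms from rows 0–2 are at most $(p+d)/s$. Those from row 3 are less than $d/\kappa$, and $1/\kappa<\Phi/s$. ∎

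Thus, given only the first-stage sample that Feng et al. require, our estimator has risk of smaller order than the square of their bound. For $d=p=10$, $\beta=s=3$ and $\alpha=20$, their guarantee is $n^{-1/20}$ and the minimax rate is $n^{-6/11}$.

**Remark 3.3 (Rate interpretation).** If $\beta\ge d$ and $\alpha\ge2d$, then $j_i\le v_i$ for all $i$ and $\zeta\ge1+s/p$. For $p/4\le s\le3p/2$ the minimax rate is then
$$n^{-4s/(4s+p)},$$
the squared rate of nonparametric testing (Ingster and Suslina, 2003).

The regression rate $n^{-2\beta/(2\beta+d)}$, whose exponent $\gamma_{\rm ex}$ approaches as $\alpha\to\infty$, is therefore not the benchmark for $\mathcal L$. When $d=p=s=\beta=1$, the minimax rate is $n^{-4/5}$, which is faster than $n^{-2/3}$. When $p\beta>2sd$, the regression rate is unattainable.

**Remark 3.4 (The price of heavy tails).** Row 3 gives the lower bound $n^{-2(\alpha-d)/\alpha}$, so heavy tails can slow every smooth estimator. However, $\nu$ does not depend on $\alpha$ once $\alpha\ge d+\max(d,s+\beta)$.

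### 3.1 Proof sketch of Theorem 3.1

The exponent $\nu$ balances the costs of the two stages.

**Lemma 3.1.** *For all $0<h\le b\le1\le R$ and $1\le r\le J\wedge K$,*
$$\sigma^2\big(J\vee\sqrt{JK}\big)\le A^{-\nu},\tag{7a}$$
$$r\vee\sigma\sqrt{rK}\le(A/\sqrt r)^{-\nu}.\tag{7b}$$
*Either (7a) is an equality on one of the four curves, or (7b) is an equality on a curve where $h,b,R,r$ are fixed powers of $t$ and $A/\sqrt r\to0$ as $t\to0$.*

For active $\lambda$ we have $A_\lambda/\sqrt{r_\lambda}\ge\epsilon$. So if $\epsilon\ge n^{-1/(2+\nu)}$, then
$$\sigma_\lambda^2\big(J_\lambda+\sqrt{J_\lambda K_\lambda}\big)+r_\lambda+\sigma_\lambda\sqrt{r_\lambda K_\lambda}\le4\epsilon^{-\nu}\le4n\epsilon^2.\tag{8}$$

The next lemma shows that the operator reduces the entropy of a component from $J_\lambda$ to $r_\lambda$.

**Lemma 3.2.** *We have $\sup_{f\in\mathcal F}\|m_f-\mathcal M(u_\circ+\sum_\lambda u_\lambda(f))\|_\infty\lessapprox\epsilon$. Uniformly in $Q$, $h_z$, $\lambda$ and $u\in\mathcal U_\lambda$,*
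$$\log|\mathcal U_\lambda|\lessapprox J_\lambda,\qquad\|u\|_\infty\lesssim1,\qquad\|\mathcal M(u^2)\|_\infty\lesssim\sigma_\lambda^2,\qquad\|\Delta\mathcal Mu\|_{L^2(Q)}\lesssim A_\lambda .$$
*If $\lambda$ is active, then $\log\mathcal N(\epsilon,\Delta\mathcal M\,\mathcal U_\lambda,L^2(Q))\lessapprox r_\lambda$.*

The term $n^{-2s/p}$ enters only through the replicates.

**Lemma 3.3.** *Condition on $z_1,\dots,z_n\in\mathcal Z$. There are $\mathcal O(\log n)$ classes, and $\mathcal O(L^p)$ indices are never served. Within a class, the coordinates $Y^e[\cdot]_i$ are independent over $(i,e)$, and*
$$|Y^e[u]_i|\lesssim\|u\|_\infty,\qquad \mathbb EY^e[u]_i^2\lesssim\|\mathcal M(u^2)\|_\infty,\qquad \|\mathbb EY^e[u]-\mathcal Mu\|\lessapprox(n^{-s/p}+n^{-1/2})\|u\|_\infty .$$

Stage I needs a test whose accuracy depends on second moments only. We obtain one by truncation, a standard device surveyed by Lugosi and Mendelson (2019).

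**Lemma 3.4.** *Suppose $\Delta$ has $K$ blocks. Let $Y,Y'\in\mathbb R^{\mathcal A}$ have jointly independent coordinates with second moments at most $\sigma^2$. Put $\theta=\Delta\mathbb EY$ and $\theta'=\Delta\mathbb EY'$. Let $t\ge1$ be an integer, and suppose*
$$\|\theta-\theta'\|\le\eta,\qquad n\eta^2\ge\sigma^2\{\sqrt{Kt}+t\log(eK)\}.$$
*There is a test, depending only on $(\Delta,\sigma,t,\eta)$, which with probability at least $1-4e^{-t}$ accepts if $\|\theta\|\le\eta$ and rejects if $\|\theta\|>C\eta$.*

Together these give uniform control of the criterion.

**Lemma 3.5.** *Take $\epsilon$ as in Theorem 3.1(a) and condition on $z_1,\dots,z_n\in\mathcal Z$. For each $(\mathcal A,h_z)$, with probability $1-\widetilde{\mathcal O}(n^{-2})$, all $f\in\mathcal F$ satisfy*
$$\big|\widehat{\mathcal L}_{\mathcal A,h_z}(f)-\|\Delta m_f\|^2\big|\le\tfrac12\|\Delta m_f\|^2+\widetilde{\mathcal O}(\epsilon^2).$$

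Summing over $(\mathcal A,h_z)$ leads to (a). The lower bound uses one construction for each equality case of Lemma 3.1. For (7a), the operator has a rank-one part whose direction cannot be learned. For (7b), it has a part of rank $r$ spread over many weak instruments; compare Mikusheva and Sun (2022).

## 4 Conclusion

In the polynomial-tail IVQR model, the excess-risk exponent of Feng et al. (2026) can be more than doubled, and (6) gives the optimal exponent for smooth estimators. One case remains open: when the law of $z$ is unknown and $p/s>2+\nu$, our bounds do not meet, although Corollary 3.1 still applies. Our estimator also uses the model parameters and searches exponentially large sets. We do not know whether an efficient or adaptive method attains the same rate.

## Supplementary Material

### A.1 Proof of Lemma 3.1

Write $(h,b,R,r)=(e^{-t_1},e^{-t_2},e^{t_3},e^\rho)$ and $(A,J,K,\sigma^2)=(e^{-a},e^j,e^k,e^{-v})$. Then
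$$a=st_1+\beta t_2+\kappa t_3,\quad j=d(t_2+t_3),\quad k=pt_1,\quad v=\kappa t_3+\max(\beta t_2,\,2\beta t_2-t_1)\ge0 .$$
The four curves become rays. The domain $\{0\le t_2\le t_1,\ t_3\ge0\}$ is the union of the cones generated by rays $\{0,1,3\}$ and $\{1,2,3\}$. On each cone, $a,j,k,v$ are linear.

Inequality (7a) says that $j-v\le\nu a$ and $(j+k)/2-v\le\nu a$. It suffices to check this on the rays, which gives the second term of (6).

The first half of (7b) says that $\rho\le\nu(a+\rho/2)$ for $0\le\rho\le j\wedge k$. By homogeneity, this is equivalent to $\nu\ge2/(1+2a_*)$, where
$$a_*=\min\{a:j\ge1,\ k\ge1\}=\min_{0\le t_2\le1/d}\{s(t_2\vee p^{-1})+\beta t_2+\kappa(d^{-1}-t_2)\}=\zeta .$$

The second half says that $\rho+k-v\le\nu(2a+\rho)$. It suffices to check $\rho=0$ and $\rho=j\wedge k$.

- If $\rho=0$, it follows from $k\le pa/s\le2\nu a$.
- If $\rho=k\le j$, it follows from the first half.
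- If $\rho=j\le k$, it is a linear inequality on each cone intersected with $\{j\le k\}$. An extreme ray of this set either lies in $\{j=k\}$, which was just treated, or is one of the four rays. The latter are covered by the third term of (6).

Whichever term attains the maximum in (6) gives equality on the corresponding ray. ∎

### A.2 Proof of Lemma 3.2

On each cube, $S_h$ is an integral operator with kernel bounded by $Ch^{-d-1}$. It is therefore bounded on $L^1$ and $L^\infty$. On each unit cube above $\mathcal S_R$, the Hölder norm of $q$ is $\mathcal O(R^{-\alpha})$. Taylor's theorem gives
$$|q-S_hq|+|D_hq|\lesssim R^{-\alpha}h^s\qquad(x\in\mathcal S_R).\tag{9}$$

*Cardinality.* On a unit cube, the sup-norm $\delta$-entropy of $\mathcal F$ is $\mathcal O(\delta^{-d/\beta})$ (Kolmogorov and Tikhomirov, 1959). So $\mathcal F$ splits into $e^{\mathcal O((R/b)^d)}$ sets of diameter at most $b^\beta$ on $\mathcal S_R$.

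Above each of the $\mathcal O((R/b)^d)$ $b$-cubes of $\mathcal S_R$, the graph of the Lipschitz function $f$ meets $\mathcal O(1)$ consecutive cubes. The function $S_bI_R(f)$ is determined by their positions and by $\mathcal O(1)$ bounded coefficients on each of them. Record the positions, and record the coefficients to accuracy $c/n$.

Refine the first partition by this record and choose one representative from each cell. This gives (3) with a range of log-cardinality $\mathcal O((R/b)^d\log n)$. Hence $\log|\mathcal U_\lambda|\lessapprox J_\lambda$.

*Approximation.* For fixed $(R,h_w)$, the sum of $u_\lambda(f)$ over $b$ telescopes to $D_{h_w}I_R(f_{R,h_w})$. Since $D_h=D_hS_h$, (3) shows that this is uniformly within $C/n$ of $D_{h_w}I_R(f)$. The latter functions sum over $h_w$ to $S_{h_*}I_R(f)$, where $h_*=\min\mathbb D$. By self-adjointness and (9),
$$\big|\mathcal M\{I_R(f)-S_{h_*}I_R(f)\}\big|=\Big|\int I_R(f)\,(q-S_{h_*}q)\,dw\Big|\lesssim R^{-\kappa}\epsilon .$$
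The region outside all shells contributes $\mathcal O(n^{-\kappa})$. This proves the first claim.

*Moments.* Write $u=D_{h_w}I$, with $I$ the difference of indicators defining $u$. For each $x$, $I$ is supported on a $y$-interval of length $\mathcal O(b^\beta)$. Hence
$$\|u\|_{L^1}\lesssim\|I\|_{L^1}\lesssim R^db^\beta,\qquad \|u\|_\infty\lesssim1\wedge(b^\beta/h_w).$$
It follows that $\mathcal M(u^2)\lesssim R^{-\alpha}\|u\|_\infty\|u\|_{L^1}\lesssim\sigma_\lambda^2$.

*Signal size.* We have $\Delta\mathcal Mu=\int I(w)\Gamma(w)\,dw$, where $\Gamma(w)=\Delta[(D_{h_w}q)(w\mid\cdot)]$. By (9), $\|\Gamma(w)\|\lesssim R^{-\alpha}h_w^s$.

The function $z\mapsto D_{h_w}q(w\mid z)$ has Hölder norm $\mathcal O(R^{-\alpha})$. For $h_z<1$, $\Delta$ annihilates its piecewise Taylor approximation on $2h_z$-cubes. So also $\|\Gamma(w)\|\lesssim R^{-\alpha}h_z^s$. The two bounds give $\|\Delta\mathcal Mu\|\lesssim A_\lambda$.

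*Covering.* Counting gives the entropy bound $\widetilde{\mathcal O}(J_\lambda)$. A volume argument in the range of $\Delta$ gives $\widetilde{\mathcal O}(K_\lambda)$.

For the third bound, note that $\Gamma$ is polynomial on each $h_w$-cube. By Lagrange interpolation on each cube, $\Delta\mathcal M\,\mathcal U_\lambda$ lies in the absolutely convex hull of $n^{\mathcal O(1)}$ vectors of norm $\mathcal O(A_\lambda)$. We now use Maurey's argument (Pisier, 1981). Each point of the hull is the mean of a random signed vertex, and an average of $m$ independent copies has mean squared error $\mathcal O(A_\lambda^2/m)$. Averages of $m\asymp(A_\lambda/\epsilon)^2$ signed vertices therefore form an $\epsilon$-cover of log-cardinality $\mathcal O(m\log n)$. ∎

### A.3 Proof of Lemma 3.3

There are $\mathcal O(\log n)$ levels and $4d_s$ positions. After level $h$, each $h$-cube holds at most $4d_s$ unserved points. This gives both counts.

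A batch contains at most one member of a given class. The donor sets of a class are therefore pairwise disjoint, which gives independence. The moment bounds follow from $|c_{ij}|\le1$ and $|S_{i,e}|=d_s$.

Since $\alpha>d+1$, the $s$-Hölder norm of $\mathcal Mu$ is $\mathcal O(\|u\|_\infty)$. The weights reproduce polynomials, so a point served at level $h$ has bias $\mathcal O(h^s\|u\|_\infty)$. At most $4d_s(4L/h)^p$ points are served at a level $h>h_0$. The squared norm of the bias is thus at most $C\|u\|_\infty^2$ times
$$h_0^{2s}+\frac{L^p}{n}\sum_{h_0<h\le1}h^{2s-p}\lessapprox n^{-2s/p}+n^{-1}.\qquad∎$$

### A.4 Proof of Lemma 3.4

Let $[X]_T$ denote $X$ clipped to $[-T,T]$. Suppose the $X_i$ are independent and $\sum\mathbb EX_i^2\le V$. Clipping changes the total mean by at most $V/T$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$\Big|\sum[X_i]_T-\sum\mathbb EX_i\Big|\le V/T+\sqrt{2Vt}+2Tt.\tag{10}$$

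*Large blocks.* Let $\|\theta\|_{(t)}$ be the norm of the $t\wedge K$ largest block components of $\theta$. Let $\mathcal E$ be a union of $1/2$-nets of the unit spheres of all sums of $t\wedge K$ blocks. It can be chosen so that $t':=t+\log|\mathcal E|\lesssim t\log(eK)$. Put
$$U=\max_{\phi\in\mathcal E}\sum_i[\phi_iY_i/n]_{\sigma/\sqrt{nt'}} .$$
Apply (10) with $V=\sigma^2/n$ and $t'$, and take a union bound. With probability at least $1-2e^{-t}$,
$$\tfrac12\|\theta\|_{(t)}-C_1\eta\le U\le\|\theta\|_{(t)}+C_1\eta .$$
Reject if $U>(1+C_1)\eta$. On this event, the step does not reject when $\|\theta\|\le\eta$, and it rejects when $\|\theta\|_{(t)}>(2+4C_1)\eta$.

*Remaining blocks.* We may now assume $\|\theta\|_{(t)}\le(2+4C_1)\eta$, so that $\|\theta'\|_{(t)}\lesssim\eta$ too. Let $E$ collect the $t\wedge K$ largest blocks of each of $\theta$ and $\theta'$. Write $\Delta^l$ for the projection onto block $l$, and $\theta_l,\theta_l'$ for the block components. For $l\notin E$, we have $\|\theta_l\|^2+\|\theta'_l\|^2\lesssim\eta^2/t$.

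The variables $X_l=\langle\Delta^lY,\Delta^lY'\rangle$ are independent, with means $\langle\theta_l,\theta_l'\rangle$, and
$$\mathbb EX_l^2\le(\|\theta_l\|^2+C\sigma^2/n)(\|\theta'_l\|^2+C\sigma^2/n).$$
Since $\sigma^2/n\le\eta^2/t$ and $K\sigma^4/n^2\le\eta^4/t$, we obtain
$$\sum_{l\notin E}\mathbb EX_l^2\le C_2\eta^2(\|\theta\|^2+\eta^2)/t .$$

Put $W=\sum_l[X_l]_T$ with $T=8C_2\eta^2/t$, summing over all blocks. The blocks in $E$ contribute $\mathcal O(\eta^2)$ to both $W$ and $\langle\theta,\theta'\rangle$. Also $|\langle\theta,\theta'\rangle-\|\theta\|^2|\le\eta\|\theta\|$. Applying (10) outside $E$ gives, with probability at least $1-2e^{-t}$,
$$\big|W-\|\theta\|^2\big|\le\tfrac18\|\theta\|^2+C\eta(\|\theta\|+\eta)\le\tfrac12\|\theta\|^2+C_3\eta^2 .$$
Reject also if $W>(\frac32+C_3)\eta^2$, and accept otherwise. ∎

### A.5 Proof of Lemma 3.5

*Stage I.* Lemmas 3.2 and 3.3 and (8) verify the hypotheses of Lemma 3.4 for every pair. They also show that $\theta$ is within $\widetilde{\mathcal O}(\epsilon)$ of $\Delta\mathcal M(u-u')$. By a union bound, with probability $1-\widetilde{\mathcal O}(n^{-2})$:

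- every pair with $\|\Delta\mathcal M(u-u')\|\le2\epsilon$ is accepted;
- every accepted pair has $\|\Delta\mathcal M(u-u')\|\lessapprox\epsilon$.

The images of distinct elements of $\widehat{\mathcal U}_\lambda$ are then more than $2\epsilon$ apart. Inactive components have images of norm $\mathcal O(\epsilon)$. Lemma 3.2 therefore gives
$$\log|\widehat{\mathcal U}_\lambda|\lessapprox r_\lambda,\qquad\sup_{f\in\mathcal F}\|\Delta\mathcal M\widetilde u_f-\Delta m_f\|\lessapprox\epsilon,\qquad\sup_{f\in\mathcal F}\|\widetilde u_f\|_\infty\lessapprox1.\tag{11}$$

*Stage II.* Condition on the donors of $Y^1,Y^2$. Treat $\{u_\circ\}$ as one more active set, with scales $(h_z,1,1)$ and $r=1$; it also satisfies (8). For $e=3,4$, put $\xi^e[u]=Y^e[u]-\mathbb EY^e[u]$ and $\mu_f^e=\Delta\mathbb EY^e[\widetilde u_f]$. By (11) and Lemma 3.3, $\|\mu^e_f-\Delta m_f\|\lessapprox\epsilon$. Expand
$$\widehat{\mathcal L}_{\mathcal A,h_z}(f)=\langle\mu^3_f,\mu^4_f\rangle+\langle\mu_f^3,\xi^4[\widetilde u_f]\rangle+\langle\mu_f^4,\xi^3[\widetilde u_f]\rangle+\langle\Delta\xi^3[\widetilde u_f],\xi^4[\widetilde u_f]\rangle .$$

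For fixed $\phi$, Hoeffding's inequality gives $|\langle\phi,\xi^e[u]\rangle|\lesssim\|u\|_\infty\|\phi\|\sqrt{t/n}$ with probability at least $1-2e^{-t}$. By (8) and (11), there are $\exp(\widetilde{\mathcal O}(n\epsilon^2))$ surrogates. Both linear terms are therefore $\widetilde{\mathcal O}(\epsilon\|\Delta m_f\|+\epsilon^2)$ in absolute value, uniformly in $f$.

The last term is a sum of $\widetilde{\mathcal O}(1)$ terms $\langle\Delta\xi^3[u],\xi^4[u']\rangle$ with $u\in\widehat{\mathcal U}_\lambda$ and $u'\in\widehat{\mathcal U}_{\lambda'}$. By symmetry, assume $r_\lambda\ge r_{\lambda'}$.

A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$ (Boucheron et al., 2013, Theorem 6.10). Since $\mathbb E\|\Delta\xi^3[u]\|^2\lessapprox\sigma_\lambda^2K_\lambda/n$, with probability at least $1-e^{-t}$ we have
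$$\|\Delta\xi^3[u]\|\lessapprox\sigma_\lambda\sqrt{K_\lambda/n}+\sqrt{t/n}.$$
Apply Hoeffding's inequality to $\xi^4[u']$ conditionally on $\xi^3[u]$. A union bound over $(u,u')$ requires only $t=\widetilde{\mathcal O}(r_\lambda)$. By (8),
$$|\langle\Delta\xi^3[u],\xi^4[u']\rangle|\lessapprox\big(\sigma_\lambda\sqrt{r_\lambda K_\lambda}+r_\lambda\big)/n\lesssim\epsilon^2 .$$
The total error is $\widetilde{\mathcal O}(\epsilon\|\Delta m_f\|+\epsilon^2)$, which implies the claim. ∎

### A.6 Proof of Theorem 3.1(a) and (b)

*Part (a).* Assumption 3.3 gives $\mathbb P(z\notin\mathcal Z)\le2n^{-2}$. Let $\|\cdot\|_n$ be the empirical norm of the full sample. The unserved points contribute $\widetilde{\mathcal O}(1/n)$ to $\|m_f\|_n^2$. Also $\|m_f-\Pi_{h_*}m_f\|_{L^2(Q)}\lesssim\epsilon$ for every $Q$, by Taylor's theorem.

Let $\widehat{\mathcal L}$ be the sum in (5). Summing Lemma 3.5 and using orthogonality, with probability $1-\mathcal O(1/n)$ we have
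$$\big|\widehat{\mathcal L}(f)-\|m_f\|_n^2\big|\le\tfrac12\|m_f\|_n^2+\widetilde{\mathcal O}(\epsilon^2)\qquad\text{for all }f\in\mathcal F.$$
Since $m_{f_0}=0$ and $\widehat{\mathcal L}(\widehat f)\le\widehat{\mathcal L}(f_0)$, it follows that $\|m_{\widehat f}\|_n\lessapprox\epsilon$.

To pass to the population norm, we use Theorem 11.2 of Györfi et al. (2002). For a class $\mathcal G$ of functions bounded by one, it gives
$$\mathbb P\big(\exists m\in\mathcal G:\|m\|_{L^2(P_z)}>2\|m\|_n+\eta\big)\le3\sup_Q\mathcal N\big(\sqrt2\,\eta/24,\mathcal G,L^2(Q)\big)\,e^{-n\eta^2/288}.$$
Take $\mathcal G=\{m_f\mathbf I_{\mathcal Z}:f\in\mathcal F\}$. Adding the covers of Lemma 3.2 over $h_z$ and active $\lambda$ covers $\mathcal G$ at radius $\widetilde{\mathcal O}(\epsilon)$. By (8), this cover has log-cardinality $\widetilde{\mathcal O}(n\epsilon^2)$, uniformly in $Q$.

Choosing $\eta=\epsilon\log^Cn$ with $C$ large gives $\mathcal L(\widehat f)\lessapprox\epsilon^2$ with probability $1-\mathcal O(1/n)$. Since $\mathcal L\le1$, part (a) follows.

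*Part (b).* By (a), we may assume $p/s>2+\nu$. As $\nu\ge p/(2s)$, this forces $s<p/4$ and $\nu>2$. Take $\epsilon=n^{-1/(2+\nu)}$, and let $Q$ be the law of $z$ restricted to $\mathcal Z$.

Draw four disjoint subsamples with independent Poisson$(n/8)$ sizes. The data suffice except with probability $e^{-cn}$. Replace the replicates by the linear functionals
$$\langle\phi,Y^e[u]\rangle=\frac8n\sum_{i\in\text{subsample }e}\phi(z_i)\,u(w_i),\qquad\phi\in L^2(Q),$$
where $\phi$ is zero outside $\mathcal Z$. They are unbiased for $\langle\phi,\mathcal Mu\rangle$, with variance at most $8\|\mathcal M(u^2)\|_\infty\|\phi\|^2/n$. They are independent across $e$ and across blocks. Moreover, (10) holds for Poisson sums, with $V$ the expected sum of squares. These are the only properties used in the proof of Lemma 3.4. Stage I therefore yields (11) as before.

Since $A_\lambda\le h_z^s$, there are $\exp(\widetilde{\mathcal O}(r_*))$ surrogates at scale $h_z$, where $r_*=h_z^{2s}/\epsilon^2$. We have
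$$r_*\le\epsilon^{-2}\le n\epsilon^2,\qquad \sqrt{r_*h_z^{-p}}=h_z^{s-p/2}/\epsilon\le\epsilon^{-p/(2s)}\le n\epsilon^2 .$$
So Lemma 3.4 applies to $Y^3[\widetilde u_f],Y^4[\widetilde u_f]$ for all surrogates simultaneously, with $\sigma=\widetilde{\mathcal O}(1)$, $t=\widetilde{\mathcal O}(r_*)$ and $\eta=\epsilon\log^{C'}n$.

Return any $f$ whose surrogates are accepted at every $h_z$, or $0$ if there is none. For large $C'$, with probability $1-\mathcal O(1/n)$, (11) shows that $f_0$ qualifies. It also shows that every qualifying $f$ has $\|\Delta_{h_z}m_f\|\lessapprox\epsilon$ for all $h_z$, and hence $\mathcal L(f)\lessapprox\epsilon^2$. ∎

### A.7 Proof of Theorem 3.1(c)

Constants may now also depend on $B'$. Put $\epsilon=n^{-1/(2+\nu)}$, so that $n\epsilon^2=\epsilon^{-\nu}$. By Lemma 3.1, we can choose $h,b,R,r$ as fixed powers of $n$ such that one of the following holds.

- **Case 1.** $(h,b,R)$ lies on one of the four curves, $A=\epsilon$, and $nA^2/\sigma^2=J\vee\sqrt{JK}$. Here we set $r=J$.
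- **Case 2.** $1\le r\le J\wedge K$, $A^2/r=\epsilon^2$, and $n\epsilon^2=r\vee\sigma\sqrt{rK}$.

**Construction.** Let $q_0(w)=(1+\|w\|^2)^{-\alpha/2}g_0(y)$ be a density giving mass $\tau$ to $\{y\le0\}$. Take $g_0$ smooth, positive, and constant on each of $(-\infty,-2]$, $[-1,1]$ and $[2,\infty)$. Let $G(w)$ be smooth and compactly supported in $\{|y|>B'+1\}$, with $\int G=0$ and $\int_{y<0}G=1$.

Let $z$ be uniform on $[-1,1]^p$, and split this cube into $\bar K=\lceil h^{-1}\log n\rceil^p$ equal cells. For $\xi\in\{\pm1\}^{\bar K}$, let $\Psi_\xi$ equal, on cell $k$, $\xi_k$ times a dilated copy of a fixed smooth bump with mean zero. Then $\mathbb E\Psi_\xi=0$ and $\mathbb E\Psi_\xi\Psi_{\xi'}=c\,\xi^\top\xi'/\bar K$.

Call a function *Gevrey* if its derivatives of each order $M$ are bounded by $C^{M+1}M^{2M}$. Gevrey cutoff functions exist. The property is preserved, with uniform constants, by products and by composition with polynomials of bounded degree and bounded derivatives (Rodino, 1993, Section 1.4).

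Fix a Gevrey $\chi$ supported in $[-1,1]$ with $\chi(t)=t$ for $|t|\le1/2$. Fix a nonzero Gevrey $\varphi_0$ supported in $(0,1)^d$. Put
$$N=\log^3n,\quad\varphi(x)=\varphi_0(x)\cos(Nx_1),\quad\ell=h\vee b^\beta,\quad\delta=c(b/N)^\beta,\quad\varrho=\log^{-C_0}n,$$
with $c$ small and $C_0$ large.

The cube $[0,R]^d$ contains $\bar J=\lfloor R/b\rfloor^d$ $b$-cubes. Form $\bar r=\lfloor r\rfloor\wedge\bar J\asymp r$ disjoint groups of $\lfloor\bar J/\bar r\rfloor$ cubes each. Summing over the lower corners $x'$ of the cubes in group $i$, define
$$\varphi_i(x)=\sum_{x'}\Big\{\varphi\Big(\frac{x-x'}b\Big)-\varphi\Big(\frac{-x-x'}b\Big)\Big\},\qquad H_i(w)=R^{-\alpha}\varphi_i(x)\chi'(y/\ell),$$
$$\Lambda_i(f)=\int\mathbf I(y\le f(x))H_i(w)\,dw=R^{-\alpha}\int\varphi_i(x)\,\ell\,\chi(f(x)/\ell)\,dx .$$

For $\theta\in\{\pm1\}^{\bar r}$, let $f_\theta=\delta\sum_i\theta_i\varphi_i$. This function is odd, belongs to $\mathcal F$, and is bounded by $\ell/2$. Hence $\Lambda_i(f_\theta)=\theta_i\mu$, where
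$$\mu=R^{-\alpha}\delta\int\varphi_i^2\asymp R^{-\kappa}\delta/r .$$
For $\xi^1,\dots,\xi^{\bar r}\in\{\pm1\}^{\bar K}$, consider
$$q(w\mid z)=q_0(w)+\varrho h^s\sum_i\Psi_{\xi^i}(z)\{H_i(w)-\theta_i\mu G(w)\}.\tag{12}$$

The perturbation integrates to zero in $w$. The $H_i$ have disjoint supports in $\{\|w\|\lesssim R\}$, and $\bar r\mu\lesssim1$. After division by the envelope, the perturbation therefore has derivatives of each fixed order $m$ of size $\mathcal O(\varrho h^s(N/h)^m)$. Its Hölder norm is $\mathcal O(\varrho N^s)=o(1)$. So (12) satisfies Assumption 3.2 for $B\ge B_0$, with $g$ bounded below and $q\asymp q_0$. Assumption 3.3 also holds for large $B_0$.

For $\|f\|_\infty\le B'$,
$$m_f(z)=\Big\{\int\mathbf I(y\le f(x))\,q_0\,dw-\tau\Big\}+\varrho h^s\sum_i\Psi_{\xi^i}(z)\{\Lambda_i(f)-\theta_i\mu\}.$$
The first term vanishes at $f_\theta$, because $f_\theta$ is odd and $q_0$ is even on $\{|y|\le1\}$. Thus (1) holds with $f_0=f_\theta$. Since each $\Psi_\xi$ has mean zero,
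$$\mathcal L(f)\ge\frac{c\,\varrho^2h^{2s}}{\bar K}\Big\|\sum_i\xi^i\{\Lambda_i(f)-\theta_i\mu\}\Big\|_2^2.\tag{13}$$
Finally, (4) gives
$$h^{2s}\int\frac{H_i^2}{q_0}\lesssim\frac{h^{2s}R^{-\kappa}\ell}{r}=\frac{A^2}{\sigma^2r},\qquad h^{2s}\mu^2\asymp\frac{A^2}{N^{2\beta}r^2}.\tag{14}$$

**Case 1.** Each group is now one cube. We first show that
$$|\Lambda_i(f)|\lesssim R^{-\alpha}b^{d+\beta}\asymp N^\beta\mu\qquad\text{for all }f\in\mathcal H^\beta(\mathbb R^d,B').\tag{15}$$
On curves 0, 1 and 3 we have $\ell=b^\beta$, and (15) is immediate.

On curve 2 we have $\ell=b$. Replace $f$ on the cube by its Taylor polynomial $P$ of degree less than $\beta$. This changes the integral by $\mathcal O(b^{d+\beta})$. The polynomial $x\mapsto P(x'+bx)/b$ has bounded nonconstant coefficients. Hence $\varphi_0(x)\chi(P(x'+bx)/b)$ is Gevrey with uniform constants. After $M=\lceil\log n\rceil$ integrations by parts, its integral against $\cos(Nx_1)$ is at most $C(CM^2/N)^M$, which is smaller than any power of $n$. The reflected cube is treated in the same way. This proves (15).

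Draw $\theta$ and $\xi$ uniformly and set $\xi^i=\theta_i\xi$. Let $P_\theta$ be the law of the sample averaged over $\xi$, and let $P_0$ be its law under $q_0$. Let $\omega$ be the $\chi^2$ divergence of one observation under (12) from one under $q_0$. It does not depend on $\xi$, and (14) with $\sigma\le1$ gives $\omega\lesssim\varrho^2A^2/\sigma^2$. Ingster's second-moment calculation gives
$$\int\frac{dP_\theta^2}{dP_0}=\mathbb E_{\xi,\xi'}\Big(1+\omega\frac{\xi^\top\xi'}{\bar K}\Big)^n\le\cosh(n\omega/\bar K)^{\bar K}.$$
Therefore
$$\mathrm{KL}(P_\theta\|P_0)\le n\omega\wedge\frac{(n\omega)^2}{\bar K}\lesssim\varrho^2J .$$

Let $X=\sum_i\theta_i\Lambda_i(\widehat f)$. If the data are drawn from $P_0$ independently of $\theta$, then by (15), $X$ is centered and sub-Gaussian with variance proxy $\mathcal O(\bar rN^{2\beta}\mu^2)$. Under the true joint law, the Donsker–Varadhan inequality then gives
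$$\mathbb EX\lesssim N^\beta\mu\sqrt{\bar r\varrho^2J}=o(\bar r\mu).$$
By (13), Jensen's inequality and (14), the Bayes risk is at least
$$c\varrho^2h^{2s}(\mathbb EX-\bar r\mu)^2\gtrapprox A^2=\epsilon^2 .$$

**Case 2.** Draw all the signs $\theta_i$ and $\xi^i_k$ independently. Give the statistician a sample of Poisson$(2n)$ size, and run $\widehat f$ on its first $n$ points when they exist.

Fix $i$ and condition on all $(\theta_{i'},\xi^{i'})$ with $i'\ne i$. Consider cell $k$. Given the signs, its points with $|y|\le1$ and its points with $|y|>1$ form independent Poisson processes. Their laws have the form $U_{\xi^i_k}$ and $V_{\theta_i\xi^i_k}$.

Write $dU_\pm=(1\pm u)\,d\bar U$ and $dV_\pm=(1\pm v)\,d\bar V$, where $\bar U,\bar V$ are the averages. Averaging over $\xi_k^i$ gives the density $1+\theta_iuv$ with respect to $\bar U\otimes\bar V$.

Let $\mathrm H^2$ denote squared Hellinger distance. For $|t|\le1$ we have $t^2\le(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$. So in cell $k$, the value of $\mathrm H^2$ between $\theta_i=1$ and $\theta_i=-1$ is at most $2\,\mathrm H^2(U_+,U_-)\,\mathrm H^2(V_+,V_-)$.

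For Poisson processes, $\mathrm H^2$ is at most the squared Hellinger distance between the intensities. By (14),
$$\mathrm H^2(U_+,U_-)\lesssim1\wedge\frac{n\epsilon^2}{\sigma^2\bar K},\qquad\mathrm H^2(V_+,V_-)\lesssim\frac{\varrho^2n\epsilon^2}{r\bar K}.$$
The cells are independent given $\theta_i$. Summing over them and using $n\epsilon^2=r\vee\sigma\sqrt{rK}$, the total is at most
$$C\varrho^2\min\Big\{\frac{n\epsilon^2}r,\ \frac{(n\epsilon^2)^2}{\sigma^2rK}\Big\}\le C\varrho^2 .$$
Every estimator of $\theta_i$ thus errs with probability at least $1/2-o(1)$. In particular, $|\Lambda_i(\widehat f)-\theta_i\mu|\ge\mu$ with at least that probability.

A $\bar K\times\bar r$ matrix of independent signs has smallest singular value at least $\sqrt{\bar K}-C\sqrt{\bar r}-t$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). Here $\bar r\le\bar K/\log n$. So with probability $1-o(1)$, the matrix $(\xi^1,\dots,\xi^{\bar r})$ has smallest singular value at least $\sqrt{\bar K}/2$, and the Poisson sample has at least $n$ points. Restricting (13) to this event, the Bayes risk is at least
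$$c\varrho^2h^{2s}\,\bar r\mu^2\{1/2-o(1)\}\gtrapprox A^2/r=\epsilon^2 .$$

In both cases the supremum over $\mathcal P$ is at least the Bayes risk. ∎
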